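# Multi-Task Feature Learning Without a Model of the Features

Claude

*Autonomous unpublished manuscript*

**Summary.** We present a multi-task feature learning method which is not told how the tasks are related. For every set $H$ of linear predictors, it learns a new task from $m$ examples with excess risk of order $G(H)/\sqrt m$, where $G(H)$ is the Gaussian width. This is the classical guarantee of a learner who knows $H$. The method attains it for all $H$ at once and loses no logarithmic factor. Orthogonal, overcomplete, clustered and hierarchical feature models are special cases. The loss may be any convex Lipschitz function, and the inputs need only have bounded second moments. The algorithm alternates a supervised step, which applies multiplicative updates over the current features, with an unsupervised step, which builds features from the residual gradients. Its running time and number of tasks are polynomial in the dimension and in $2^m$. We prove that exponentially many tasks in $m$ are necessary, and that for every $H$ the rate is minimax optimal up to a factor $\log m$. We also give a version which uses only kernel evaluations.

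**Key words:** Gaussian Width, Inductive Transfer, Kernels, Multi-Task Learning, Sparse Coding.

## 1 Introduction

We study how much of the structure shared by many supervised tasks can be learned from small samples. A multi-task method usually starts from a model of this structure. The tasks may share a few orthogonal features [1], combine independent components [28], use few elements of a large dictionary [16], fall into groups [2], or share features at several levels [24]. Each model has its own optimization problem, and most of these problems are not convex.

Argyriou, Evgeniou and Pontil [1] showed that the orthogonal model is equivalent to a convex problem, namely trace norm regularization. They ended by asking whether other assumptions about the features, such as those of [24, 28], can also lead to convex methods. The difference between the models is large. If each task uses one of $N$ orthonormal features, a learner who knows the features needs order $\log N$ examples, whereas trace norm bounds require order $N$.

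We show that, as far as the risk is concerned, no model needs to be chosen. One algorithm, built from eigendecompositions, sampling and online linear optimization, produces a learner whose output $\hat w$ on a new task $P$ satisfies

$$\mathbb E\,R_P(\hat w)\le \mathbb E\inf_{w\in H}R_P(w)+C\,\frac{G(H)}{\sqrt m}+\varepsilon \tag{1}$$

for **every** subset $H$ of a prescribed ball. Here $R_P$ is the risk, $C$ is a universal constant, and $\varepsilon$ can be made small by adding tasks. No task, in training or afterwards, has more than $m$ examples.

The algorithm never estimates $H$. It examines the average gradient which its current learner leaves on a random task. Roughly speaking, it adds features until this random vector is sub-Gaussian with variance $O(1/m)$ in every direction. Such a vector has small correlation with every set of small width, and this gives (1) for all sets together.

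Our contributions are the following.

- We prove (1), and a sharper bound which depends on the distribution of the task vectors, with time and number of tasks $\mathrm{poly}(d)\,2^{O(m)}$ at fixed $\varepsilon$.
- For $N$ arbitrary features and fixed accuracy, we obtain $O(\log N)$ examples per task in time polynomial in $d$ and $N$, with no generative assumption.
- We extend the method to kernels.
- We prove lower bounds on the risk for every $H$, and a lower bound on the number of tasks which matches the exponent up to a constant.

Section 2 sets up the problem. Section 3 states the main theorem and analyzes the supervised step, and Section 4 completes the algorithm and the proof. Section 5 treats kernels and Section 6 lower bounds. Earlier work and limitations are discussed in Section 7.

## 2 Learning an Unknown Multi-Task Structure

### 2.1 Notation

We write $\mathbb N_n=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. The Gaussian width of $H\subseteq\mathbb R^d$ is $G(H)=\mathbb E\sup_{w\in H}\langle\xi,w\rangle$, where $\xi$ is a standard Gaussian vector. The letters $C,c$ denote positive universal constants. Running times refer to real arithmetic, with eigendecompositions counted at polynomial cost.

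### 2.2 Problem Formulation

A *task* is a distribution $P$ of examples $(x,y)$ with $x\in\mathbb R^d$. As in [4], tasks are drawn independently from an unknown *environment*, and each supplies $m$ independent examples. The risk of $w\in\mathbb R^d$ is

$$R_P(w)=\mathbb E_P\,L(y,\langle w,x\rangle).$$

The loss $L$ is convex and 1-Lipschitz in its second argument, with right derivative $L'$, and $\mathbb E|L(y,0)|<\infty$. We assume the normalization

$$\mathbb E_P\,xx^\top\preceq I\quad\text{for every task }P. \tag{2}$$

Input distributions may differ across tasks and may have heavy tails. Note that (2) allows $\mathbb E_P\|x\|^2=d$, so learning a unit vector in isolation may take order $d$ examples.

A *comparator* is a measurable choice $w=w(P)$ of one vector for each task. To measure its complexity, let $\mathcal G_m$ be the class of random vectors $g$ such that

$$\|g\|\le1,\qquad \mathbb E\,e^{\langle a,g\rangle}\le e^{\|a\|^2/(2m)}\quad\text{for all }a\in\mathbb R^d .$$

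Such vectors have mean zero and satisfy $\mathbb E\,gg^\top\preceq I/m$. We define

$$\mathcal C_m(w)=\sup_{g\in\mathcal G_m}\mathbb E\langle g,w\rangle,\qquad \mathcal C_m(H)=\sup_{g\in\mathcal G_m}\mathbb E\sup_{v\in H}\langle g,v\rangle ,$$

where the first supremum includes all joint distributions of $g$ and $P$. It is immediate that $\mathcal C_m$ is subadditive, that $\mathcal C_m(w)\le\mathcal C_m(H)$ if $w$ takes values in $H$, and that

$$\mathcal C_m(w)\le\mathbb E\|w\|,\qquad \mathcal C_n(w)\le\sqrt{m/n}\;\mathcal C_m(w)\quad(n\le m). \tag{3}$$

This one quantity lies below the usual complexity terms of many models.

**Proposition 1.**

(a) *For every bounded set $H$, we have $\mathcal C_m(H)\le C\,G(H)/\sqrt m$.*

(b) *We have $\mathcal C_m(w)\le \operatorname{trace}\big((\mathbb E\,ww^\top)^{1/2}\big)/\sqrt m$.*

(c) *Let $D_1,\dots,D_N$ be positive semidefinite matrices of trace at most one. If $w=\sum_kD_k^{1/2}a_k(P)$ with $\sum_k\|a_k(P)\|\le\alpha$, then $\mathcal C_m(w)\le2\alpha\sqrt{\ln(2N)/m}$.*

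(d) *Let $\rho$ and $\rho_P$ be distributions on the ball of radius $\alpha$, and let $w(P)$ be the mean of $\rho_P$. Then $\mathcal C_m(w)\le\alpha\sqrt{2\,\mathbb E\,\mathrm{KL}(\rho_P\|\rho)/m}$.*

*Proof.* Let $g\in\mathcal G_m$. Talagrand's comparison theorem [25, Sec. 8.6] states that $\mathbb E\sup_{v\in H}\langle X,v\rangle\le C\,G(H)$ whenever $\mathbb E e^{\langle a,X\rangle}\le e^{\|a\|^2/2}$ for all $a$. Taking $X=\sqrt m\,g$ gives (a).

For (b), expand $\langle g,w\rangle$ in an eigenbasis of $\mathbb E\,ww^\top$ and apply the Cauchy–Schwarz inequality to each term.

For (c), note that

$$\mathbb E\,e^{m\langle g,D_kg\rangle/4}=\mathbb E\,e^{\sqrt{m/2}\,\langle D_k^{1/2}\xi,\,g\rangle}\le\mathbb E\,e^{\langle\xi,D_k\xi\rangle/4}\le\sqrt2 .$$

Hence $\mathbb E\max_k\|D_k^{1/2}g\|^2\le4\ln(2N)/m$, while $\langle g,w\rangle\le\alpha\max_k\|D_k^{1/2}g\|$.

For (d), the variational formula for relative entropy gives $t\langle g,w\rangle\le\mathrm{KL}(\rho_P\|\rho)+\ln\int e^{t\langle g,v\rangle}d\rho(v)$. The last term has expectation at most $t^2\alpha^2/(2m)$, and we optimize over $t>0$. □

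If $w$ is uniform on the columns of a $d\times T$ matrix $W$, the bound in (b) is $\|W\|_{\rm tr}/\sqrt{mT}$, so (b) corresponds to the regularizer of [1]. In (c), matrices of rank one give sparse coding with arbitrary features, and general matrices give groups of tasks with separate representations. A hierarchical model is a sum of such terms, one for each level, and is covered by subadditivity. Part (d) is a PAC-Bayesian bound with an arbitrary prior, in the spirit of [20].

## 3 One Method for All Feature Models

We now state the main result.

**Theorem 1.** *Let $1\le n\le m/23$ be an integer and let $B\ge\varepsilon>0$. Algorithm 2 uses $\mathrm{poly}(d,2^n,B/\varepsilon)$ tasks and operations, and returns a learner whose running time obeys the same bound. In every environment satisfying (2), the output $\hat w$ of this learner on a new task satisfies*

$$\mathbb E\,R_P(\hat w)\le\inf\big\{\mathbb E\,R_P(w)+C\,\mathcal C_n(w)\;:\;\mathbb E\|w\|\le B\big\}+\varepsilon . \tag{4}$$

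*The infimum is over all comparators. The expectation on the left includes the training data and the randomness of the algorithm.*

For $n=\lfloor m/23\rfloor$, inequality (3) lets us replace $\mathcal C_n$ by $\mathcal C_m$. Proposition 1(a) then gives (1) for all $H$ in the ball of radius $B$. Proposition 1(c) gives the following.

**Corollary 1.** *Let $\varepsilon\le\alpha$. With $m=O(\alpha^2\ln(2N)/\varepsilon^2)$ examples per task, and $\mathrm{poly}(d)\,(2N)^{O(\alpha^2/\varepsilon^2)}$ tasks and operations, the expected risk exceeds that of any comparator in Proposition 1(c) by at most $\varepsilon$.*

The theorem also compares the method with arbitrary learners. Suppose that the labels are binary and that the tasks share their input distribution. Consider any learner which maps $k$ examples to a vector of norm at most $\alpha$, even one designed for the environment. Its output has mutual information at most $k\ln2$ with $P$. Apply Proposition 1(d) with $\rho_P$ the law of this output and $\rho=\mathbb E\rho_P$. By convexity of the risk, our method matches that learner up to $\varepsilon$ with $O(k\alpha^2/\varepsilon^2)$ examples.

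The proof of Theorem 1 starts from two lemmas. The first converts tail bounds into a bound against all comparators. Throughout, we set

$$\tau_p=\sqrt{p/n}.$$

**Lemma 1.** *There is a universal constant $C_0$ with the following property. Suppose that $\|g\|\le1$, $A\ge1$, and $\Pr(\langle\theta,g\rangle>16\tau_p)\le A2^{-p}$ for all unit vectors $\theta$ and all $p\in\mathbb N_n$. Then, under any joint distribution,*

$$\mathbb E\langle g-\mathbb Eg,\,w\rangle\le C_0A\,\mathcal C_n(w).$$

*Proof.* The hypothesis holds trivially for $p=0$ and for $p>n$. Put $X=\langle\theta,g\rangle$. Since $4A\le4^A$, we have for all $s\ge0$ that

$$\Pr(|X|>s)\le\min\{1,\,4A\,2^{-ns^2/256}\}\le\big(4A\,2^{-ns^2/256}\big)^{1/(2A)}\le2\cdot2^{-ns^2/(512A)} .$$

A tail bound $2e^{-s^2/\sigma^2}$ implies $\mathbb E e^{t(X-\mathbb EX)}\le e^{C\sigma^2t^2}$ for all real $t$ [25, Prop. 2.5.2 and Lemma 2.6.8]. Also $\|g-\mathbb Eg\|\le2$. Hence $(g-\mathbb Eg)/(C_0A)\in\mathcal G_n$ for a suitable $C_0$. □

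The second lemma concerns the learner for a single task. It maintains one weight for each feature and updates it multiplicatively, as in online methods for the 1-norm [11].

---

**Algorithm 1** (*Supervised Step*)

**Input:** examples $(x_i,y_i)$, $i\in\mathbb N_n$, from one task

**Parameters:** offset $b\in\mathbb R^d$, scale $\kappa\ge0$, finitely supported distribution $\nu$ of features $u\in\mathbb R^d$

**Initialization:** $\lambda_0(u)=1$ for every $u$

**for** $i=1,\dots,n$, set

$$w_i=b+\frac{\kappa n}2\sum_u\nu(u)\,\lambda_{i-1}(u)\,\frac{u}{1+\|u\|^2},\qquad z_i=-L'(y_i,\langle w_i,x_i\rangle)\,x_i,$$

$$\lambda_i(u)=\lambda_{i-1}(u)\,\frac{1+\langle u,z_i\rangle+\langle u,z_i\rangle^2}{1+\|u\|^2}$$

**Output:** $\bar w=\frac1n\sum_iw_i$

---

Let $g_i$ be the expectation of $z_i$ given the task and the first $i-1$ examples. Then $-g_i$ is a subgradient of $R_P$ at $w_i$, and $\|g_i\|\le1$ by (2). We call $g=\frac1n\sum_ig_i$ the *residual* of the run.

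**Lemma 2.** *For every integrable comparator $w$,*

$$\mathbb E\,[R_P(\bar w)-R_P(w)]\le\mathbb E\langle g,w-b\rangle-\kappa\Big(\sum_u\nu(u)\,\mathbb E\,e^{n\langle u,g\rangle/2-n\|u\|^2}-1\Big).$$

*Proof.* Convexity gives

$$R_P(\bar w)-R_P(w)\le\langle g,w-b\rangle-\frac1n\sum_i\langle g_i,w_i-b\rangle . \tag{5}$$

Fix $u$, and put $t_i=\langle u,z_i\rangle$ and $\phi(t)=1+t+t^2>0$. Let $\mathbb E_i$ be the conditional expectation which defines $g_i$. By (2), $\mathbb E_it_i^2\le\|u\|^2$. Therefore

$$\mathbb E_i\lambda_i(u)\le\lambda_{i-1}(u)+\lambda_{i-1}(u)\frac{\langle u,g_i\rangle}{1+\|u\|^2}.$$

In particular all weights are integrable. Summing over $i$ and $u$, we obtain

$$\frac1n\sum_i\mathbb E\langle g_i,w_i-b\rangle\ge\frac\kappa2\sum_u\nu(u)\big(\mathbb E\lambda_n(u)-1\big). \tag{6}$$

Next, $\phi(t)\phi(-t)=1+t^2+t^4\ge1$, so $\mathbb E_i[1/\phi(t_i)]\le\mathbb E_i\phi(-t_i)\le e^{-\langle u,g_i\rangle+\|u\|^2}$. It follows that

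$$U=\prod_{i=1}^n\frac{e^{\langle u,g_i\rangle-\|u\|^2}}{\phi(t_i)}$$

has expectation at most one. Moreover $\lambda_n(u)\,U\ge e^{n\langle u,g\rangle-2n\|u\|^2}$. By the inequality of arithmetic and geometric means,

$$\mathbb E\lambda_n(u)+1\ge2\,\mathbb E\,e^{n\langle u,g\rangle/2-n\|u\|^2}.$$

Substituting this in (6), and (6) in (5), proves the lemma. □

The two lemmas pull in opposite directions. A heavy tail of the residual increases the bound of Lemma 1. If $\nu$ contains a feature in the direction of that tail, it also increases the term subtracted in Lemma 2. We now find features for which the two effects cancel.

## 4 Alternating Algorithm

There are two obstacles. The residual is not observed, and its distribution changes whenever the features do.

### 4.1 Sampling Residuals

Run Algorithm 1 on the first $n$ examples of a fresh task. For each of the next $22n$ examples $(x,y)$, draw an independent uniform $i\in\mathbb N_n$ and form $-L'(y,\langle w_i,x\rangle)\,x$. We call these $22n$ vectors a *record*. Given the task and the run, they are independent and identically distributed, with mean $g$ and second moment matrix at most $I$.

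The average of a record may be at distance of order $\sqrt{d/n}$ from $g$, so it cannot serve as a feature. From many records, however, we can produce a synthetic residual with nearly the right tails.

**Proposition 2.** *From $\mathrm{poly}(d,2^n)$ independent records, in time $\mathrm{poly}(d,2^n)$, one can compute a random vector $h$ with $\|h\|\le1$ such that, for all $\|v\|\le1$, $t\in\mathbb R$ and $p\in\mathbb N_n$,*

$$\begin{aligned}\Pr(\langle v,g\rangle>t+5\tau_p)&\le\Pr(\langle v,h\rangle>t)+2\cdot4^{-p},\\ \Pr(\langle v,h\rangle>t+5\tau_p)&\le\Pr(\langle v,g\rangle>t)+2\cdot4^{-p}.\end{aligned} \tag{7}$$

The proof is given in Appendices A and B.

### 4.2 Selecting Features

The next lemma selects features online, so it tolerates a changing distribution.

**Lemma 3.** *Let $p\in\mathbb N_n$ and let $Q$ be a multiple of $n4^p$. Let $h_1,\dots,h_Q$ be arbitrary vectors in the unit ball. There is a rule which computes from $h_1,\dots,h_{q-1}$, in time $\mathrm{poly}(d,2^n)$ per round, a distribution $\nu_{pq}$ on at most $(4e)^n$ vectors of the unit ball, with the following property. If*

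$$c_{pq}=\nu_{pq}\{v:\langle v,h_q\rangle>10\tau_p\},$$

*then for every unit vector $\theta$,*

$$\frac1Q\,\#\{q:\langle\theta,h_q\rangle>11\tau_p\}\le\frac1Q\sum_qc_{pq}+2\cdot2^{-p}.$$

*Proof.* We treat consecutive blocks of $n4^p$ rounds separately. For each set $S$ of at most $n/p$ rounds in the block, we keep a candidate vector $v$. It starts at zero. After each round $q\in S$, it is replaced by the projection of $v+\tau_ph_q$ onto the unit ball. The number of candidates is at most $(ep4^p)^{n/p}\le(4e)^n$.

A candidate earns reward one in round $q$ if $\langle v,h_q\rangle>10\tau_p$, and zero otherwise. We choose $\nu_{pq}$ by exponential weights. With $k$ experts, $t$ rounds and rewards in $[0,1]$, this rule has average regret at most $\sqrt{\ln k/(2t)}$ on every sequence [7, Thm. 2.2]. Here this is less than $\frac32\,2^{-p}$.

Given $\theta$, define $S$ recursively by including round $q$ whenever the current $v$ satisfies $\langle\theta-v,h_q\rangle>\tau_p$. Each such update decreases $\|\theta-v\|^2$ by more than $\tau_p^2$. Since the initial value is one, $|S|\le n/p$, and $S$ defines a candidate. This candidate is rewarded in every round outside $S$ with $\langle\theta,h_q\rangle>11\tau_p$. Finally, $S$ is a fraction at most $4^{-p}\le\frac12\,2^{-p}$ of the block. □

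### 4.3 The Complete Method

The offset and the scale are learned along with the features, so no regularization parameter has to be tuned.

---

**Algorithm 2** (*Multi-Task Feature Learning Without a Model*)

**Parameters:** $\eta=\varepsilon/(d+4^{n+1})$, and the least multiple $Q$ of $n4^n$ exceeding $(1+C_0^2)B^2/(\eta\varepsilon)$

**Initialization:** $b_1=0$, $\kappa_1=0$

**for** $q=1,\dots,Q$:

1. Compute $\nu_{pq}$ for $p\in\mathbb N_n$ by Lemma 3. Let $\nu_q$ be the law of the feature which, with probability $2^{-p}$, equals $\tau_pv$ with $v\sim\nu_{pq}$, and which equals zero with the remaining probability $2^{-n}$.
2. *Supervised step.* Run Algorithm 1 with parameters $(b_q,\kappa_q,\nu_q)$ on fresh tasks and collect their records.
3. *Unsupervised step.* Compute $h_q$ by Proposition 2, and set $\gamma_q=\sum_{p=1}^n2^pc_{pq}$.
4. Let $\zeta_q$ be one vector from a further record. Set $b_{q+1}=b_q+\eta\zeta_q$ and $\kappa_{q+1}=\max\{0,\kappa_q+\eta(\gamma_q-3)\}$.

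**Output:** the learner which runs Algorithm 1 with each of the $Q$ parameter triples on the same $n$ examples, and averages the results

---

*Proof of Theorem 1.* The resource bounds follow from Proposition 2, Lemma 3 and the choice of $Q$.

Fix a comparator $w$ with $\mathbb E\|w\|\le B$. Let $\bar w^q$ and $g^q$ be the output and the residual of the $q$-th parameter triple on the new task. Condition on the rounds before $q$, which determine this triple. The conditional laws of $g^q$ and $h_q$ then satisfy (7).

*The gain from the features.* If $u=\tau_pv$ with $\|v\|\le1$ and $\langle v,g^q\rangle>5\tau_p$, then

$$e^{n\langle u,g^q\rangle/2-n\|u\|^2}\ge e^{3p/2}\ge4^p .$$

The second inequality in (7), with $t=5\tau_p$, therefore gives

$$\sum_u\nu_q(u)\,\mathbb E\,e^{n\langle u,g^q\rangle/2-n\|u\|^2}\ge\sum_{p=1}^n2^{-p}4^p\big(\mathbb Ec_{pq}-2\cdot4^{-p}\big)\ge\mathbb E\gamma_q-2 .$$

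We insert this in Lemma 2, remove the conditioning and average over $q$. Since $R_P$ is convex,

$$\mathbb E[R_P(\hat w)-R_P(w)]\le\frac1Q\sum_q\mathbb E\big[\langle g^q,w-b_q\rangle-\kappa_q(\gamma_q-3)\big]. \tag{8}$$

*The tails of the residual.* Let $g$ equal $g^q$ for an independent uniform index $q$, and put $\Gamma=\frac1Q\sum_q\mathbb E\gamma_q$. We use the first inequality in (7) with $t=11\tau_p$, then Lemma 3, and then $c_{pq}\le2^{-p}\gamma_q$. For every fixed unit vector $\theta$ and $p\in\mathbb N_n$, this yields

$$\Pr(\langle\theta,g\rangle>16\tau_p)\le2^{-p}\Gamma+2\cdot2^{-p}+2\cdot4^{-p}\le(\Gamma+3)\,2^{-p}.$$

Put $b_*=\mathbb Ew$ and $\kappa_*=C_0\,\mathcal C_n(w)$. By Lemma 1,

$$\mathbb E\langle g,w-b_*\rangle=\mathbb E\langle g-\mathbb Eg,w\rangle\le\kappa_*(\Gamma+3)=6\kappa_*+\kappa_*(\Gamma-3).$$

The vectors $\zeta_q$ and $g^q$ have the same mean given the earlier rounds. Hence the right side of (8) is at most

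$$6\kappa_*+\frac1Q\sum_q\mathbb E\big[\langle\zeta_q,b_*-b_q\rangle+(\gamma_q-3)(\kappa_*-\kappa_q)\big]. \tag{9}$$

*The offset and the scale.* Step 4 is projected online gradient ascent [29]. Expanding the squared distance from $(b_{q+1},\kappa_{q+1})$ to $(b_*,\kappa_*)$ and telescoping bounds the average in (9) by

$$\frac{\|b_*\|^2+\kappa_*^2}{2\eta Q}+\frac{\eta}{2Q}\sum_q\mathbb E\big[\|\zeta_q\|^2+(\gamma_q-3)^2\big].$$

We have $\|b_*\|\le B$, and $\kappa_*\le C_0B$ by (3). Also $\mathbb E\|\zeta_q\|^2\le d$ and $|\gamma_q-3|\le2^{n+1}$. Each of the two terms is thus at most $\varepsilon/2$, which proves (4) with $C=6C_0$. □

## 5 Learning Nonlinear Features

Now let the predictors be $\langle w,\varphi(x)\rangle$, where $\varphi$ maps into a separable Hilbert space and only the kernel $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$ is available. We assume that $K(x,x)\le R^2$ with $R\ge1$, and that (2) holds for $\varphi(x)$. The definition of $\mathcal C_n$, Lemma 1 and Proposition 1(c) carry over to this space.

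**Theorem 2.** *Inequality (4) is attained by an algorithm which accesses the inputs only through $K$, with $\mathrm{poly}(R,2^n,B/\varepsilon)$ tasks and operations.*

*Proof.* Put $\vartheta=\min\{2^{-n}/n,\ \varepsilon^2/B^2\}$. Take one input from each of $t=\lceil R^4/\vartheta^2\rceil$ tasks, and let $\Pi$ be the projection onto the span of their images. Orthonormal coordinates of $\Pi\varphi(x)$ can be computed from kernel values, as in [1, Sec. 5.2]. We run Algorithm 2 in these coordinates. Since $\mathcal C_n(\Pi w)\le\mathcal C_n(w)$ for each fixed $\Pi$, Theorem 1 gives

$$\mathbb E R_P(\hat w)\le\mathbb E R_P(\Pi w)+6C_0\,\mathcal C_n(w)+\varepsilon .$$

By convexity, $R_P(\Pi w)-R_P(w)\le\langle g,w\rangle$, where

$$g=-(I-\Pi)\,\mathbb E_P\big[L'(y,\langle\Pi w,\varphi(x)\rangle)\,\varphi(x)\big],\qquad\|g\|\le1 .$$

Let $\Sigma$ be the second moment operator of $\varphi(x)$ averaged over tasks, and let $\hat\Sigma$ be its empirical version on the $t$ inputs. Since $(I-\Pi)\hat\Sigma=0$, every unit vector $\theta$ satisfies

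$$\mathbb E\langle\theta,g\rangle^2\le\mathbb E\|(I-\Pi)\Sigma(I-\Pi)\|_{\rm op}\le\mathbb E\|\Sigma-\hat\Sigma\|\le R^2/\sqrt t\le\vartheta .$$

By Markov's inequality, Lemma 1 applies with $A=1$. Also $\|\mathbb Eg\|\le\sqrt\vartheta\le\varepsilon/B$. Hence $\mathbb E\langle g,w\rangle\le C_0\,\mathcal C_n(w)+\varepsilon$. We conclude by replacing $\varepsilon$ with $\varepsilon/2$. □

This bears on a second problem left open in [1], that of 1-norm regularization with kernels. Take any feature map of $K$ and any $N$ of its coordinates. Theorem 2 competes with the 1-norm ball of radius $\alpha$ on these coordinates at the rate $\alpha\sqrt{\ln(2N)/m}$, although the coordinates are never seen. Rotation invariance prevents this for a single task [17, 26]. Here the other tasks break the symmetry. The statement concerns the risk, and it does not compute the minimizer of the 1-norm problem.

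## 6 Lower Bounds

We first compare the method with learners which are given $H$. Let $\mathcal N(\delta)$ be the largest number of points of $H$ which lie in one ball of radius $2\delta$ and have pairwise distances greater than $\delta$. Put

$$\ell_m(H)=\sup_{\delta>0}\ \delta\min\Big\{1,\sqrt{\ln\mathcal N(\delta)/m}\Big\}.$$

**Theorem 3.** *Let $H\subset\mathbb R^d$ be bounded, with at least two points.*

(a) *For the absolute loss, there is an environment satisfying (2) in which every learner with $m$ examples has expected excess risk over $H$ at least*

$$c\,\ell_m(H)\ge c'\,\mathcal C_m(H)/\ln(2m).$$

*This holds even if the learner knows the environment and may output nonlinear predictors.*

(b) *Suppose that $|H|\le2^m$. For the loss $L(y,t)=-t$, there is a task with Gaussian inputs satisfying (2) on which empirical risk minimization over $H$ has expected excess risk at least $G(H)/(12\sqrt m)$.*

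*Proof.* (a) Choose $\delta$ attaining at least half of the supremum. Let $w^1,\dots,w^k$ be a corresponding set of $k=\mathcal N(\delta)\ge2$ points. Put $\beta=\min\{1,\sqrt{\ln k/m}\}$ and $\sigma=10\delta/\beta$. The environment is uniform on $k$ tasks. In task $j$, the input is standard Gaussian, and $y$ is $\langle w^j,x\rangle$ plus independent Gaussian noise of variance $\sigma^2$.

The relative entropy between the samples of two tasks is at most $8m\delta^2/\sigma^2\le0.08\ln k$. By Fano's inequality for $k\ge3$, and Pinsker's for $k=2$, any guess of $j$ is wrong with probability at least $1/4$.

For a standard Gaussian scalar $\xi$, the function $\psi(t)=\mathbb E|t+\sigma\xi|-\mathbb E|\sigma\xi|$ is even and convex. A predictor $f$ has excess risk $e_j=\mathbb E\psi(f(x)-\langle w^j,x\rangle)$ on task $j$. For $i\ne j$,

$$e_i+e_j\ge2\,\mathbb E\psi\big(\tfrac12\langle w^i-w^j,x\rangle\big)\ge2\sqrt{2/\pi}\,\big(\sqrt{\sigma^2+\delta^2/4}-\sigma\big)\ge c\,\delta\beta .$$

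Guessing an index which minimizes $e_j$ now gives the first bound.

For the second bound, let $\Delta$ be the diameter of $H$ and put $\delta_j=2^{-j}\Delta$. Start from the single cell $H$, centered at one of its points. At level $j$, choose a maximal $\delta_j$-separated subset of each cell as new centers, and split the cell by nearest center. There are at most $\prod_{i\le j}\mathcal N(\delta_i)$ centers at level $j$, each within $2\delta_j$ of its parent. For $g\in\mathcal G_m$, the expected maximal inner product of $g$ with these increments is at most

$$2\delta_j\min\Big\{1,\Big(\frac2m\sum_{i\le j}\ln\mathcal N(\delta_i)\Big)^{1/2}\Big\}\le2\sqrt2\,\delta_j\sum_{i\le j}\frac{\ell_m(H)}{\delta_i}\le4\sqrt2\,\ell_m(H).$$

After $\lceil\log_2\sqrt m\rceil$ levels, every point is within $\Delta/\sqrt m$ of its center. This is at most $C\ell_m(H)$, because $\mathcal N(\Delta/2)\ge2$. Summing over the levels completes (a).

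(b) Write $f(a)=\max_{w\in H}\langle a,w\rangle$ and $G=G(H)$. Let $\xi,\xi'$ be independent standard Gaussian vectors. Let $a$ be the conditional mean of $\xi'$ given the maximizer of $\langle\xi',\cdot\rangle$ over $H$. Then $\mathbb Ef(a)\ge G$, and Jensen's inequality gives, for every real $s$,

$$G\le\mathbb Ef(\xi+sa)\le\sqrt{1+s^2}\,G .$$

Given $a$, take Gaussian inputs with mean $a/(4\sqrt{2m})$ and covariance $I/2$. The empirical minimizer $\hat w$ is distributed as the maximizer of $\langle\xi+a/4,\cdot\rangle$. Therefore

$$\tfrac14\,\mathbb E\langle a,\hat w\rangle\le\mathbb Ef(\xi+a/2)-\mathbb Ef(\xi+a/4)\le G/8 ,$$

so $\mathbb E[f(a)-\langle a,\hat w\rangle]\ge G/2$.

Condition (2) holds when $\|a\|\le4\sqrt m$. By Jensen's inequality, an event on which $\xi'$ has conditional mean $a$ has probability at most $e^{-\|a\|^2/2}$. Hence the values of $a$ with larger norm contribute at most $\Delta\,2^m\,4\sqrt m\,e^{-8m}\le G/100$ to the last expectation, where we used $\Delta\le\sqrt{2\pi}\,G$. Some admissible value of $a$ thus has expected excess risk at least $0.49\,G/(4\sqrt{2m})\ge G/(12\sqrt m)$. □

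For the 1-norm ball of radius $\alpha$ on $N$ orthonormal features, $\mathcal N(\alpha)\ge2N$. The first bound in (a) then shows that, for $\varepsilon\le c\alpha$, the sample size in Corollary 1 is optimal up to a constant.

We turn to the number of tasks.

**Theorem 4.** *Let $d\ge2m$ and let $L$ be the absolute loss. Suppose that an algorithm uses $T\ge1$ training tasks. Suppose also that its expected excess risk over $H$ is at most $A\,\mathcal C_m(H)+1/8$, for every subset $H$ of the unit ball and every environment satisfying (2). Then*

$$T\ge\tfrac12\exp\big(m/(128A^2)\big).$$

*Proof.* Draw $2T$ independent uniform sign vectors $s^k\in\{-1,1\}^d$, and let the environment be uniform on $2T$ tasks. In task $k$, the input is $\sqrt d$ times the $i$-th basis vector, for uniform $i$, and $y=s^k_i$. The set $H=\{s^k/\sqrt d\}$ contains a predictor of zero risk for each task, and $\mathcal C_m(H)\le\sqrt{2\ln(2T)/m}$.

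With probability at least $1/4$, the index of the new task did not occur in training and the test coordinate is absent from its $m$ examples. The test label is then a fair sign independent of all observations, and the expected loss is at least one. So some choice of the sign vectors gives expected risk at least $1/4$. Hence $A\sqrt{2\ln(2T)/m}\ge1/8$. □

By (3), Theorem 1 attains $A=C\sqrt{m/n}$ with $\mathrm{poly}(d)\,2^{O(n)}$ tasks. The exponent $m/A^2$ is therefore of the right order throughout this range.

## 7 Discussion

We have shown that a single method attains the Gaussian width bound of every class of linear predictors. To our knowledge, this is the first guarantee of this kind whose running time is a fixed polynomial in the dimension.

Baxter's theory of bias learning [4] starts from a prescribed family of hypothesis classes. The bounds for trace norm regularization [15] and for sparse coding [16] concern particular families. The latter are logarithmic in $N$, but they apply to a global minimizer of a non-convex problem. Hazan and Ma [10] give an agnostic convex relaxation of dictionary learning for fully observed data, with a factor $N^{1/p}$ in the code length at sample size $d^{O(p)}$. Kong, Somani, Kakade and Oh [12] estimate separated mixtures of $N$ Gaussian linear regressions from tasks of logarithmic size in quasi-polynomial time. Corollary 1 concerns prediction rather than estimation, needs no distributional model, and is polynomial at fixed accuracy.

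Several ingredients come from earlier work.

- Estimating high-order moments through nested projections is due to Liu and Li [13], and was generalized by Diakonikolas and Kane [8] for mixtures with finitely many components. Appendix A adapts their construction to an arbitrary distribution on the ball, in the tensor-train format of [19].
- Algorithm 1 combines the betting view of online learning [18] with the quadratic surrogate for the exponential used by Catoni [6].
- Lemma 3 applies the expert construction of [5] to the perceptron.
- Theorem 3(a) uses the classical local packing method, for which see [27].

Some related results concern a class which is known in advance. Sub-Gaussian estimation under heavy tails is studied in [3, 14], and the near-optimality of mirror descent in [22]. Talagrand's convex hull theorem [23] shows that every set of small width lies in the convex hull of a suitably decaying sequence. This explains why 1-norm methods can suffice, but does not find the features from tasks. The idea that one property of a residual can give many guarantees at once also underlies omniprediction [9], and learning an unrestricted prior goes back to empirical Bayes [21]. What is new here is the reduction of all feature models to the tails of the residual, together with a procedure which controls these tails from small samples.

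The result has limitations. The polynomials are large, and the method is not meant for practical use in this form. It competes with a feature model but need not recover its features, and it may use many more. Theorem 4 concerns methods which must handle all classes. For a particular model far fewer tasks may suffice, and the cost in Corollary 1 is polynomial in $N$ only for fixed $\alpha/\varepsilon$. Finally, we have not determined the exact minimax rate of a general class, which lies between constant multiples of $\ell_m(H)$ and $\mathcal C_m(H)$.

## A Estimating the Moments of the Residual

Let $M_j=\mathbb E\,g^{\otimes j}$, with $M_0=1$. This tensor has $d^j$ entries, so we store an approximation in factored form.

**Lemma 4.** *Let $1\le j\le11n$ and $0<\rho<1$. With $\mathrm{poly}(d,j,1/\rho)$ records and operations, one can compute matrices $V_{l,i}$, $l\in\mathbb N_j$, $i\in\mathbb N_d$, such that the tensor with entries*

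$$\widetilde M_j(i_1,\dots,i_j)=V_{j,i_j}\cdots V_{1,i_1}$$

*satisfies $\mathbb E\|\widetilde M_j-M_j\|\le\rho$.*

*Proof.* Put $r=\lceil3(j/\rho)^4\rceil$ and $t=r^4d^2$. We construct maps $V_l:\mathbb R^{r_{l-1}}\otimes\mathbb R^d\to\mathbb R^{r_l}$, whose blocks are the $V_{l,i}$. Here $r_0=r_j=1$, and $r_l=\min\{r,r_{l-1}d\}$ for $0<l<j$. Define

$$\Phi_0=1,\qquad\Psi_l=\Phi_{l-1}\otimes I_d,\qquad\Phi_l=V_l\Psi_l .$$

For $l<j$, the rows of $V_l$ will be orthonormal, so every $\Psi_l$ has orthonormal rows. Each step uses $t$ fresh records, and we condition on the earlier steps.

Write a record as $z_1,\dots,z_{22n}$. The vector $a=\Psi_l(z_1\otimes\cdots\otimes z_l)$ can be computed by applying $V_1,\dots,V_{l-1}$ in turn. Given the task and the run, its mean is $\Psi_lg^{\otimes l}$. Each of its at most $rd$ coordinates has conditional second moment at most one, because a tensor power of a matrix between $0$ and $I$ is at most $I$.

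For $l<j$, form $a'$ in the same way from $z_{l+1},\dots,z_{2l}$. Let $\hat\Sigma_l$ be the symmetrized average of $aa'^\top$ over the records. It is an unbiased estimate of

$$\Sigma_l=\mathbb E\,(\Psi_lg^{\otimes l})(\Psi_lg^{\otimes l})^\top ,$$

and the error $e_l=\|\hat\Sigma_l-\Sigma_l\|$ satisfies $\mathbb Ee_l\le rd/\sqrt t=1/r$. Let the rows of $V_l$ be the top $r_l$ eigenvectors of $\hat\Sigma_l$, and put $E_l=I-V_l^\top V_l$. Since $\operatorname{trace}\Sigma_l\le1$, Weyl's inequality gives

$$\|E_l\Sigma_lE_l\|_{\rm op}\le1/r+2e_l .$$

Let $\Pi_l=\Phi_l^\top\Phi_l\otimes I$ act on $(\mathbb R^d)^{\otimes j}$, so that $\Pi_0=I$. Then $\|(\Pi_{l-1}-\Pi_l)M_j\|=\|X_l\|$, where

$$X_l=\mathbb E\,(E_l\Psi_lg^{\otimes l})(g^{\otimes(j-l)})^\top .$$

Since $\|g\|\le1$, we have $\|X_l\|_{\rm tr}\le1$. The Cauchy–Schwarz inequality gives $\|X_l\|_{\rm op}^2\le\|E_l\Sigma_lE_l\|_{\rm op}$. Using $\|X_l\|^2\le\|X_l\|_{\rm op}\|X_l\|_{\rm tr}$ and Jensen's inequality, we obtain $\mathbb E\|X_l\|\le(3/r)^{1/4}$.

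Finally, let $V_j^\top$ be the average of $\Psi_j(z_1\otimes\cdots\otimes z_j)$ over $t$ records. Then $\widetilde M_j=\Psi_j^\top V_j^\top$ has conditional mean $\Pi_{j-1}M_j$, and its expected distance from this mean is at most $\sqrt{rd/t}\le r^{-1/4}$. Adding the $j$ errors gives at most $j(3/r)^{1/4}\le\rho$. □

## B Proof of Proposition 2

We describe an artificial noisy observation of $g$, and then sample approximately from the law of the resulting posterior mean.

*Step 1: the ideal vector.* Given $g$, let $s_{li}\in\{-1,1\}$, for $l\in\mathbb N_n$ and $i\in\mathbb N_d$, be independent with mean $g(i)$, the $i$-th coordinate of $g$. Put $\hat g=\mathbb E[g\mid s]$, and let $\bar s$ be the vector with coordinates $\frac1n\sum_ls_{li}$.

Fix $\|v\|\le1$ and put $X=\langle v,g-\bar s\rangle$. Hoeffding's lemma gives $\mathbb Ee^{tX}\le e^{t^2/(2n)}$ for all real $t$. Since $\langle v,g-\hat g\rangle=X-\mathbb E[X\mid s]$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{t\langle v,g-\hat g\rangle}\le e^{2t^2/n}$. Hence

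$$\Pr(\langle v,g-\hat g\rangle>4\tau_p)\le e^{-2p}\le4^{-p}, \tag{10}$$

and the same holds for $-v$.

It suffices to compute a vector $h$ in the unit ball which can be coupled with $\hat g$ so that

$$\mathbb E\|h-\hat g\|\le8^{-n}. \tag{11}$$

Indeed, (11) gives $\Pr(\|h-\hat g\|>\tau_p)\le\sqrt n\,8^{-n}\le4^{-p}$. Joining the two couplings along $\hat g$ and using (10) proves (7).

*Step 2: approximating the density.* Define

$$Z(s)=\mathbb E\prod_{l,i}\big(1+s_{li}\,g(i)\big),\qquad F(s)=\mathbb E\,g\prod_{l,i}\big(1+s_{li}\,g(i)\big).$$

Then $Z$ is the density of $s$ with respect to the uniform distribution. We have $\hat g=F/Z$, where we set $\hat g=0$ if $Z=0$. Write $\mathbb E_0$ for the uniform expectation and $L^2$ for the associated space. By Jensen's inequality, $\mathbb E_0Z^2\le\mathbb E\prod_i(1+g(i)^2)^n\le e^n$.

Order the pairs $(l,i)$ lexicographically. For a set $S$ with elements $(l_1,i_1)<\dots<(l_j,i_j)$, write $i(S)=(i_1,\dots,i_j)$ and $s^S=\prod_{(l,i)\in S}s_{li}$. The functions $s^S$ are orthonormal, and

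$$Z=\sum_SM_{|S|}(i(S))\,s^S,\qquad F=\sum_SM_{|S|+1}(i(S),\cdot)\,s^S .$$

Define $\widetilde Z$ and $\widetilde F$ by keeping the terms with $|S|<11n$ and substituting the estimates of Lemma 4, with $\rho=2^{-18n}$.

For fixed $g$, the discarded terms satisfy

$$\sum_{|S|\ge11n}\ \prod_{(l,i)\in S}g(i)^2\le4^{-11n}\prod_i\big(1+4g(i)^2\big)^n\le4^{-11n}e^{4n}\le2^{-16n}.$$

So truncation changes each of $Z$ and $F$ by at most $2^{-8n}$ in $L^2$.

A sequence $(i_1,\dots,i_j)$ equals $i(S)$ for at most $\binom{n+j-1}{j}\le2^{12n}$ sets $S$, because $l_1\le\dots\le l_j$. So substitution changes each function by at most $11n\,2^{6n}\rho\le2^{-8n}$ in expected $L^2$ norm. Altogether,

$$\mathbb E\,\mathbb E_0\big(|\widetilde Z-Z|+\|\widetilde F-F\|\big)\le4\cdot2^{-8n}. \tag{12}$$

Both approximations can be evaluated in time $\mathrm{poly}(d,2^n)$. For the terms of degree $j$, start from $a_0=1$ and $a_1=\dots=a_j=0$. Scan the pairs $(l,i)$ in order, and at each pair update

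$$a_k\leftarrow a_k+s_{li}V_{k,i}\,a_{k-1},\qquad k=j,\dots,1 .$$

With the factors of $\widetilde M_j$, the final $a_j$ is the contribution to $\widetilde Z$. With those of $\widetilde M_{j+1}$, the number $V_{j+1,i}\,a_j$ is the contribution to the $i$-th coordinate of $\widetilde F$.

*Step 3: sampling.* Let $\Lambda=2^{8n}$, and let $Z'$ be $\widetilde Z$ clipped to $[0,\Lambda]$. Draw $s$ uniformly and accept it with probability $Z'(s)/\Lambda$, making at most $2\Lambda^2$ attempts. At the first acceptance, output the projection $h(s)$ of $\widetilde F(s)/Z'(s)$ onto the unit ball. If every attempt fails, output zero.

Put $\Delta=\mathbb E_0\big(|Z'-Z|+\|\widetilde F-F\|\big)$. Since $|Z'-Z|\le|\widetilde Z-Z|+Z^2/\Lambda$, inequality (12) gives

$$\mathbb E\Delta\le(4+e^n)\,2^{-8n}.$$

Condition on the estimated tensors. We claim that there is a coupling with $\mathbb E\|h-\hat g\|\le4\Delta+1/\Lambda$. This is trivial if $\Delta>1/2$, since both vectors lie in the unit ball. Otherwise $\mathbb E_0Z'\ge1/2$, and there are three contributions.

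1. All attempts fail with probability at most $e^{-\Lambda}\le1/\Lambda$, and the error is then at most one.
2. An accepted $s$ has density $Z'/\mathbb E_0Z'$, which is within total variation distance $\Delta$ of $Z$. This contributes at most $2\Delta$.
3. Projection is nonexpansive and $\|\hat g\|\le1$, so
$$Z'\,\|h(s)-\hat g(s)\|\le\|\widetilde F-Z'\hat g\|\le\|\widetilde F-F\|+|Z-Z'| .$$
The expected value of $\|h(s)-\hat g(s)\|$ at an accepted $s$ is thus at most $2\Delta$.

This proves the claim. Averaging over the estimated tensors gives

$$\mathbb E\|h-\hat g\|\le(17+4e^n)\,2^{-8n}\le8^{-n},$$

which is (11). □
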